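\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\nt}[1]{\lVert#1\rVert_2}
\newcommand{\no}[1]{\lVert#1\rVert_1}
\newcommand{\nm}[1]{\lVert#1\rVert_\infty}
\newcommand{\nF}[1]{\lVert#1\rVert_F}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tO}{\widetilde O}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}\newcommand{\bK}{\mathbf K}
\newcommand{\bW}{\mathbf W}\newcommand{\bX}{\mathbf X}
\newcommand{\bb}{\mathbf b}\newcommand{\bc}{\mathbf c}\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}\newcommand{\bq}{\mathbf q}\newcommand{\br}{\mathbf r}
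\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\bmu}{\boldsymbol\mu}\newcommand{\bsig}{\boldsymbol\sigma}
\newcommand{\bxi}{\boldsymbol\xi}

\begin{document}
\title{The Communication Cost of Heterogeneity in Distributed Sparse Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, how many bits a large network must exchange to solve $\ell_1$-regularized least squares to relative error $\varepsilon$. Let $L$ be the number of nodes, $d$ the number of features, $\lambda$ the regularization parameter, and $\nu$ the heterogeneity measure of Shashank S, Chakraborty and Kar, whose sketch transmits about $d\nu/(\varepsilon\lambda)^2$ numbers. With $k=\min\{d,\lambda^{-2}\}$, we prove that the optimal cost over all interactive protocols with broadcast is
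\[
\widetilde\Theta\Big(L+\min\Big\{\frac{\nu}{\varepsilon^2\lambda^2},\ \nu k+\frac{k^2}{\varepsilon}\Big\}\Big).
\]
The upper bound holds for every $L$. The lower bound holds once $L$ is at least of order $1/k$ times the minimum above, plus $\log k$. In high dimension, the cost first grows linearly in $\nu$, then stays flat, and finally grows linearly again at a rate independent of the accuracy. The main algorithmic step is a screening method that halves a bound on the $\ell_1$ mass of the solution outside a small working set in every epoch. It needs no restricted eigenvalue, margin or statistical assumption.
\end{abstract}

\section{Introduction}

\IEEEPARstart{G}{iven} $\bA\in\R^{n\times d}$, $\bb\in\R^n$ and $\lambda\in(0,1)$, the LASSO~\cite{tib} minimizes
\[
F(\bx):=f(\bx)+\lambda\no{\bx},\qquad f(\bx):=\nt{\bA\bx-\bb}^2 .
\]
Write $\OPT$ for the minimum, and call $\bx$ \emph{accurate} if $F(\bx)\le(1+\varepsilon)\OPT$. We use the normalization $\nt{\bA}\le1$, $\nt{\bb}\le1$ of~\cite{mai,sck}. The rows are stored at $L$ nodes, node $\ell$ holding $[\bA_\ell,\bb_\ell]$, and a central node has to output an accurate vector.

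Shashank S, Chakraborty and Kar~\cite{sck} asked how little communication suffices for this task. They introduced the heterogeneity measure
\begin{equation}\label{eq:nu}
\frac{\sum_{\ell=1}^L\nt{[\bA_\ell,\bb_\ell]}^2}{\nt{[\bA,\bb]}^2},
\end{equation}
denoted by $\nu$, and gave a sketch whose leading cost is proportional to $\nu$ instead of $L$. Their result is an upper bound for one method. It leaves open whether heterogeneous data is inherently more expensive, and by how much. We answer this for all protocols.

\subsection{Existing Work and Research Question}

\emph{Sketches for the LASSO.} A Gaussian sketch with $O(\log d/(\varepsilon\lambda)^2)$ rows yields an accurate vector~\cite[Thm.~12]{mai}. The block-diagonal sketch of~\cite{sck} has about $\nu$ times as many rows, and each row costs $d+1$ numbers to send. The lower bound in~\cite[Thm.~13]{mai} concerns the number of rows of an oblivious sketch, and does not apply to general protocols.

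\emph{Bit complexity of least squares.} Without the penalty, and suppressing the bit length of the entries, $\tO(L+d^2/\varepsilon)$ bits suffice with broadcast~\cite{vww}, and $\tO(Ld+d^2/\varepsilon)$ bits suffice without it~\cite{ghadiri}. These bounds do not benefit from sparsity or from low heterogeneity.

\emph{Communication sublinear in the dimension.} For i.i.d.\ data with $\ell_q$-bounded features, $q\ge2$, sparsified mirror descent learns an $\ell_1$-bounded model at a cost that is logarithmic in $d$ but grows as $L^{2q-1}$~\cite{adfs}. Projecting gradients on shared random vectors replaces $d$ by the trace of the Hessian~\cite{core}, which in our setting can be of order $d$.

We know of no result that gives matching bounds for the following question.
\begin{quote}
\emph{(Q) What is the least number of bits with which any protocol finds an accurate vector, as a function of $d$, $L$, $\nu$, $\varepsilon$ and $\lambda$?}
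\end{quote}

\subsection{Contributions}

Throughout the paper,
\begin{equation}\label{eq:M}
k:=\min\{d,\lambda^{-2}\},\qquad
M:=\min\Big\{\frac{\nu}{\varepsilon^2\lambda^2},\ \nu k+\frac{k^2}{\varepsilon}\Big\}.
\end{equation}
We show that the answer to (Q) is $\widetilde\Theta(L+M)$ when $L$ is at least of order $M/k+\log k$ (Theorem~\ref{thm:main}). The result has three parts.

\begin{enumerate}
\item \emph{Probing protocol.} Apart from an additive $\tO(L)$, a total of $O(\nu\log(2d)/(\varepsilon\lambda)^2)$ bits suffices (Theorem~\ref{thm:probe}). This is a constant number of bits for each row of the sketch of~\cite{sck}. This part combines known techniques.

\item \emph{Screening protocol.} A total of $\tO(L+\nu k+k^2/\varepsilon)$ bits also suffices (Theorem~\ref{thm:screen}). Here the costs of heterogeneity and of accuracy add instead of multiplying. The first is paid to find the relevant features, and the second to fit them. The main new argument is Proposition~\ref{prop:halve}.

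\item \emph{Matching lower bound.} No protocol improves on the better of the two by more than logarithmic factors, whatever its number of rounds (Theorem~\ref{thm:lower}). The proof hides a very heterogeneous least-squares problem in a flat face of the $\ell_1$ ball, where it contributes little to $\nu$.
\end{enumerate}

\subsection{Related Work}

\emph{Algorithms.} Sending a shared random projection of a gradient is the idea of~\cite{core}. Its combination with mirror descent is familiar from derivative-free optimization~\cite{djww}, and sampling in proportion to local smoothness appears in~\cite{nsw}. Our descent lemma uses regularized dual averaging~\cite{xiao} and the auxiliary sequence of~\cite{njls}. We also use anchor gradients~\cite{svrg}, sampled Newton steps~\cite{ihs}, and the chain of ridge regularizations of~\cite{klmms}. Safe screening rules~\cite{gapsafe,bao} discard features that are certified to be inactive. Our method instead controls the total mass of the solution on the omitted features, which is possible at much lower accuracy. Distributed LASSO under statistical assumptions is studied in~\cite{lee,wang}.

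\emph{Lower bounds.} Our reductions start from dense and sparse mean estimation, whose communication cost is studied in~\cite{shamir,bgmnw,acst}. Lemma~\ref{lem:info} is a special case, up to constants, of the distributed data processing inequality of~\cite{bgmnw} summed over coordinates. We include a short proof of it.

\subsection{Organization}

Section~\ref{sec:setup} gives the model, the results and their interpretation. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conc} concludes. Two lemmas that follow established arguments are proved in the appendices.

\subsection{Notation}

For a matrix, $\nt{\cdot}$ is the spectral norm and $\nF{\cdot}$ the Frobenius norm. For $S\subset\{1,\dots,d\}$, the subscript $S$ selects coordinates of a vector or columns of a matrix, and $S^c$ is the complement. We write $\preceq$ for the semidefinite order and $\TV$ for total variation distance. Logarithms are natural unless a base is shown. We set $N:=4Ld/(\varepsilon\lambda)$. The symbols $\tO$ and $\widetilde\Theta$ hide fixed powers of $\log N$, while $O$, $\Omega$ and $\Theta$ hide only absolute constants.

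\section{Problem Setup and Main Results}\label{sec:setup}

\subsection{Problem Setup and Key Assumptions}

\textbf{Problem Setup.} All parties know $d,L,\nu,\varepsilon,\lambda$ and share a random string. In each step of a protocol, the random string and the previous messages select a node. That node sends a bit to the central node, which broadcasts it. A quantity determined by the random string and the messages is called \emph{public}, and the output must be public. The \emph{cost} is the maximum number of bits sent by the nodes. This is the usual blackboard model. Counting each broadcast once, as in~\cite{sck}, at most doubles the cost.

\textbf{Key Assumptions.} We take $\varepsilon,\lambda\in(0,1)$, and call an instance \emph{admissible} if
\[
\nt{\bA}\le1,\qquad\nt{\bb}\le1,\qquad\sum_\ell\nt{[\bA_\ell,\bb_\ell]}^2\le\nu\nt{[\bA,\bb]}^2 .
\]
The entries are arbitrary reals, $n$ is unrestricted, and zero blocks are allowed. The ratio~\eqref{eq:nu} is at most $L$. It is also at most $d+1$, since its numerator is at most $\nF{[\bA,\bb]}^2$. We therefore assume $1\le\nu\le\min\{L,d+1\}$. Since $\nt{[\bA,\bb]}^2\le2$, admissible instances satisfy
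\begin{equation}\label{eq:2nu}
\sum_\ell\nt{\bA_\ell}^2\le2\nu .
\end{equation}
Let $\mathsf C=\mathsf C(d,L,\nu,\varepsilon,\lambda)$ be the least cost of a protocol that, on every admissible instance, outputs an accurate vector with probability at least $2/3$. We fix a minimizer $\bx^*$ of $F$.

\subsection{Existing Results}

Besides classical scalar inequalities, we use the following special cases of two concentration results.

\begin{lemma}[{\cite[Thm.~1.1]{tropp}}]\label{lem:chernoff}
Take $m$ i.i.d.\ positive semidefinite $s\times s$ matrices with mean $\bI$ and norm at most $R$. Their average has all its eigenvalues in $[1/2,3/2]$ with probability at least $1-2se^{-m/(10R)}$.
\end{lemma}

\begin{lemma}[{\cite[Thm.~5.39]{versh}}]\label{lem:cov}
For each $\tau\in(0,1)$ there is a constant $c(\tau)$ with the following property. Let $\mathbf Y\in\R^{L\times q}$ have independent entries in $[-2,2]$, and let each row have second-moment matrix $\bI$. If $\delta\in(0,1)$ and $L\ge c(\tau)(q+\log(1/\delta))$, then $\nt{\mathbf Y^\top\mathbf Y/L-\bI}\le\tau$ with probability at least $1-\delta$.
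\end{lemma}

\subsection{Baseline: The Block-Diagonal Sketch}\label{sec:baseline}

In~\cite{sck}, the nodes exchange norms, and then each sends one Gaussian sketch of its block. Every nonzero block contributes at least one row, so the cost is $\tO\big(d(L+\nu/(\varepsilon\lambda)^2)\big)$ real numbers.

A protocol of this form cannot avoid a cost of order $d$. To see this, let $\lambda<1/16$ and call the variables $x_j,x_j'$, $j\le d/2$. Give node~1 the rows with residuals $(x_j-\sigma_jx_j')/2$, where $\sigma_j=\pm1$, and give node~2 the row with residual $x_J/2-1$. The local norms do not depend on $\bsig$ or $J$. We have $\OPT\le4\lambda$, whereas $F\ge1/2$ if $\sigma_Jx_J'\le0$. An accurate vector thus reveals $\sigma_J$, and the lower bound for the index problem~\cite{knr} forces node~1 to send $\Omega(d)$ bits. Our protocols avoid this by continuing to interact.

\subsection{Main Results}

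\subsubsection{Upper Bounds}
The first bound is the better one at low heterogeneity, and the second at high heterogeneity or high accuracy. Both hold for all values of the parameters.

\begin{theorem}\label{thm:probe}
$\displaystyle\mathsf C=O\Big(\frac{\nu\log(2d)}{\varepsilon^2\lambda^2}+L\log^2N\Big)$.
\end{theorem}

\begin{theorem}\label{thm:screen}
$\displaystyle\mathsf C=\tO\Big(L+\nu k+\frac{k^2}{\varepsilon}\Big)$.
\end{theorem}

The proofs are in Sections~\ref{sec:pfprobe} and~\ref{sec:pfscreen}. To reach failure probability $\delta$, run $O(\log(2/\delta))$ copies with error $\varepsilon/2$, evaluate their outputs as in Section~\ref{sec:tools}, and keep the best.

\subsubsection{Lower Bound}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0$ such that the following holds. If $d\ge c_0$, $\varepsilon,\lambda\le1/c_0$ and
\begin{equation}\label{eq:Lcond}
L\ge c_0\big(M/k+\log k\big),
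\end{equation}
then $\mathsf C=\Omega(L+M)$.
\end{theorem}

The proof is in Section~\ref{sec:pflower}. The central node has no data, so the bound remains true if it may send arbitrary messages free of charge.

\subsubsection{Communication Cost}
The three theorems together answer (Q).

\begin{theorem}\label{thm:main}
Under the hypotheses of Theorem~\ref{thm:lower},
\[
\mathsf C=\widetilde\Theta\Big(L+\min\Big\{\frac{\nu}{\varepsilon^2\lambda^2},\ \nu k+\frac{k^2}{\varepsilon}\Big\}\Big).
\]
\end{theorem}

\subsection{Discussion of the Main Results}

In the high-dimensional case $d\ge\lambda^{-2}$, the order of $M$ is as follows.
\[
\begin{array}{c|c|c}
\nu\le\varepsilon/\lambda^2&\varepsilon/\lambda^2\le\nu\le1/(\varepsilon\lambda^2)&\nu\ge1/(\varepsilon\lambda^2)\\\hline
\nu/(\varepsilon^2\lambda^2)&1/(\varepsilon\lambda^4)&\nu/\lambda^2
\end{array}
\]
In the first range, the optimal number of bits is the number of rows of the sketch of~\cite{sck}, up to logarithms. In the second, which spans a factor $\varepsilon^{-2}$, additional heterogeneity is free. In the third, relative error $\varepsilon$ costs no more than a small constant relative error.

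Condition~\eqref{eq:Lcond} starts a factor of about $k$ below the point $L=M$ at which the additive term takes over. For fixed $\varepsilon\le1/c_0$ and $d\ge\lambda^{-2}$, it is almost vacuous. Indeed, $\mathsf C$ is nondecreasing in $\nu$, so we may apply Theorem~\ref{thm:lower} with $\max\{1,\varepsilon^2\nu/(2c_0)\}$ in place of $\nu$. This gives $\mathsf C=\widetilde\Theta(L+\nu/\lambda^2)$ for every $L$ above a constant multiple of $\log(1/\lambda)$, with constants depending on $\varepsilon$.

Our results have three limitations. We do not determine the dependence on $\varepsilon$ for networks too small to satisfy~\eqref{eq:Lcond}. We do not optimize the number of rounds. Finally, if each recipient of a broadcast is charged, the upper bounds grow by a factor of up to $L$, and we make no claim of tightness.

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Proof Outline}

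\begin{enumerate}
\item Section~\ref{sec:tools} builds a stochastic gradient that costs $O(1)$ bits, and a descent method over weighted $\ell_1$ balls.
\item Section~\ref{sec:pfprobe} applies this method with equal weights.
\item Section~\ref{sec:pfscreen} applies it with large weights on a working set $S$ of $\tO(k)$ features and small weights elsewhere. The columns in $S$ satisfy $\sum_\ell\nt{\bA_{\ell,S}}^2\le|S|$ whatever $\nu$ is. Outside $S$, gradients are needed only to precision of order $\lambda$, whatever $\varepsilon$ is. The difficulty is to find a set $S$ that carries almost all the mass of $\bx^*$.
\item Section~\ref{sec:pflower} proves the lower bound by three reductions.
\end{enumerate}

\subsection{Intermediate Results}\label{sec:tools}

\begin{lemma}\label{lem:basic}
For every $\bx$, the following hold.

\noindent\textup{(i)} $\lambda\no{\bx^*}\le\OPT\le1$ and $\nt{\nabla f(\bx)}^2\le4f(\bx)$.

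\noindent\textup{(ii)} $F(\bx)-\OPT\ge\nt{\bA(\bx-\bx^*)}^2$.

\noindent\textup{(iii)} $\OPT\ge\min\{\nt{\bb}^2,\lambda^2/4\}$.
\end{lemma}
\begin{proof}
Part (i) follows from $F(\mathbf 0)\le1$ and $\nt{\bA}\le1$. For (ii), expand $f$ around $\bx^*$ and use that $-\nabla f(\bx^*)$ is a subgradient of $\lambda\no{\cdot}$ there. For (iii), let $a:=\min\{\nt{\bb},\lambda/2\}$ and $t:=\no{\bx}$. Then $F(\bx)\ge\max\{a-t,0\}^2+\lambda t\ge a^2-2at+\lambda t\ge a^2$.
\end{proof}

It is enough to bound the length of a protocol on the event on which we prove it correct, since it can be stopped when it exceeds that bound. We use three operations.

\emph{Evaluation.} Let $\bx$ be public with $\no{\bx}\le N^{O(1)}$. Each node sends $\nt{\bA_\ell\bx-\bb_\ell}^2$, rounded up to a multiple of $\varepsilon\lambda^2/(16L)$. With $O(L\log N)$ bits, this gives a public number in $[F(\bx),F(\bx)+\varepsilon\lambda^2/16]$.

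Both protocols first evaluate $\mathbf 0$. If the result is at most $\lambda^2/4$, they output $\mathbf 0$, which is optimal by Lemma~\ref{lem:basic}(iii). In the upper bounds we may therefore assume
\begin{equation}\label{eq:optrange}
\lambda^2/8\le\OPT\le1 .
\end{equation}
The error of an evaluation is then at most $\varepsilon\,\OPT/2$.

\emph{Poll.} Suppose node $\ell$ holds $t_\ell\ge0$, and a positive bound $V\ge\sum_\ell t_\ell$ is public. Node $\ell$ sends $\lfloor Lt_\ell/V\rfloor+1$ in unary. These integers sum to at most $2L$. Normalizing them gives, for at most $2L$ bits, a public distribution on the nodes with
\[
p_\ell\ge\max\{t_\ell/(2V),\ 1/(2L)\}.
\]

\emph{Probe.} Suppose node $\ell$ holds $\bv_\ell\in\R^d$, and a positive distribution $p$ and a step $\gamma>0$ are public. Draw $\ell\sim p$ and a uniform $\bxi\in\{\pm1\}^d$ from the shared string. Node $\ell$ rounds $\ip{\bxi}{\bv_\ell}/(\gamma p_\ell)$ at random, without bias, to an adjacent integer $J$. It sends $J$ with $|J|+2$ bits. The result is the public vector $\widehat\bv:=\gamma J\bxi$.

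The variable $\ip{\bxi}{\bv_\ell}/p_\ell$ has second moment $\sigma^2:=\sum_\ell\nt{\bv_\ell}^2/p_\ell$, and $\nm{\widehat\bv}=\gamma|J|$. Hence
\begin{equation}\label{eq:probe}
\E\widehat\bv=\sum_\ell\bv_\ell,\qquad\E\nm{\widehat\bv}^2\le\sigma^2+\gamma^2,\qquad\E[\text{length}]\le2+\frac\sigma\gamma\le3+\frac{\sigma^2}{\gamma^2}.
\end{equation}

In the lemmas for the upper bounds, the failure probability $\rho$ satisfies $1/\rho=O(\log N)$, and the parameters $\tau$ and $\omega$ lie in $[N^{-O(1)},1]$.

\begin{lemma}\label{lem:grad}
Let $\bx$ be public with $f(\bx)\le2$. With probability at least $1-\rho$, $\tO(L+\nu/\tau^2)$ bits give a public $\widehat\bg$ with $\nm{\widehat\bg-\nabla f(\bx)}\le\tau$.
\end{lemma}
\begin{proof}
Poll $\nt{\bA_\ell}^2$ with $V=2\nu$, which is valid by~\eqref{eq:2nu}. Probe $\bv_\ell=2\bA_\ell^\top(\bA_\ell\bx-\bb_\ell)$ with $\gamma^2=\nu$. Then $\sigma^2\le16\nu f(\bx)\le32\nu$. By Chebyshev's inequality, each coordinate of the mean of $\lceil132\nu/\tau^2\rceil$ probes has error at most $\tau$ with probability at least $3/4$. The coordinatewise median of $O(\log(2d/\rho))$ such means fails with probability at most $\rho/2$. By Markov's inequality, the total length exceeds $2/\rho$ times its mean with probability at most $\rho/2$.
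\end{proof}

The next lemma controls a maximum over all comparison points. This lets us choose the comparison point after seeing the iterates.

\begin{lemma}\label{lem:descent}
Let $\bW$ be a positive diagonal matrix, $\bq\in\R^d$, $\theta\in(0,1)$, and $\Lambda,V>0$ with $V\ge\sum_\ell\nt{\bA_\ell\bW}^2$, all public. Let node $\ell$ hold the block $\bc_\ell$ of a vector $\bc\in\R^n$. Define
\begin{gather*}
\mathcal X:=\{\bx:\no{\bW^{-1}\bx}\le1\},\qquad\bg(\bx):=\bq+2\bA^\top(\bA\bx-\bc),\\
\Gamma(\bx,\bu):=\ip{\bg(\bx)}{\bx-\bu}+\lambda\no{\bx}-\lambda\no{\bu}.
\end{gather*}
One poll and $T:=\lceil80V\log(2d+1)/(\theta^2\Lambda)\rceil$ probes produce public points $\bx_1,\dots,\bx_T\in\mathcal X$ such that
\[
Y:=\max_{\bu\in\mathcal X}\frac1T\sum_t\Gamma(\bx_t,\bu)\quad\text{and}\quad Q:=\frac1T\sum_t\nt{\bA\bx_t-\bc}^2
\]
satisfy $\E Y\le\theta(\Lambda+\E Q)$. The probes have expected total length at most $T(3+2\E Q/\Lambda)$.
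\end{lemma}

The proof is in Appendix~\ref{app:descent}. Whenever we apply the lemma, we write
\[
\bar\bx:=\frac1T\sum_t\bx_t,\qquad G:=\frac1T\sum_tF(\bx_t)-\OPT .
\]
By convexity, $0\le F(\bar\bx)-\OPT\le G$. Also $Y\ge0$. Indeed, for $\bu=\bar\bx$, the linear terms sum to $2\sum_t\nt{\bA(\bx_t-\bar\bx)}^2$, and the norm terms have a nonnegative sum.

\subsection{Proof of Theorem~\ref{thm:probe}}\label{sec:pfprobe}

For each $\Phi\in\{1,\frac12,\frac14,\dots\}$ with $\Phi\ge\lambda^2/8$, apply Lemma~\ref{lem:descent} with
\[
\bW=(\Phi/\lambda)\bI,\quad\bq=\mathbf 0,\quad\bc=\bb,\quad V=2\nu\Phi^2/\lambda^2,\quad\Lambda=\Phi,\quad\theta=\varepsilon/40 .
\]
Abandon a run if its probes would exceed $60T$ bits. Evaluate the averages $\bar\bx$ of the remaining runs, and output the one with the least result. A run has $T=O(1+\nu\Phi\log(2d)/(\varepsilon\lambda)^2)$, and there are $O(\log N)$ runs. Summing over $\Phi$ gives the stated cost.

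By~\eqref{eq:optrange}, some run has $\OPT\le\Phi\le2\,\OPT$. Consider this run without the cutoff. We have $\bx^*\in\mathcal X$, and convexity of $f$ gives $G\le Y$. Also $Q\le\OPT+G$. Hence $\E G\le\theta(3\,\OPT+\E G)$, so that $\E G\le\varepsilon\,\OPT/10$, and the probes have expected length at most $6T$. By Markov's inequality, with probability at least $1-\frac15-\frac1{10}>\frac23$, we have $G\le\varepsilon\,\OPT/2$ and the run is not abandoned. The final selection loses at most another $\varepsilon\,\OPT/2$.\qed

\subsection{Proof of Theorem~\ref{thm:screen}}\label{sec:pfscreen}

\subsubsection{Gradients on a Working Set}
Let $S$ be a public set of $s\ge1$ features, and let $\bH:=\bA_S^\top\bA_S+\omega\bI$. The costs in the next two lemmas do not involve $\nu$.

\begin{lemma}\label{lem:precond}
With probability at least $1-\rho$, $\tO(L+s^2)$ bits give a public $\widehat\bH$ with $\bH/6\preceq\widehat\bH\preceq5\bH$.
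\end{lemma}

The proof is in Appendix~\ref{app:precond}.

\begin{lemma}\label{lem:anchor}
Suppose that such an $\widehat\bH$ is public, together with $\bx$ and $\Phi>0$ satisfying $f(\bx)\le\Phi\le3$. Then $\tO(L+s^2+s\Phi/\tau^2)$ bits give a public $\bq_S$ whose error $\be_S:=\bq_S-\nabla f(\bx)_S$ satisfies, with probability at least $1-\rho$,
\begin{equation}\label{eq:anchor}
\nt{\bH^{-1/2}\be_S}\le\tau\sqrt s,\qquad\nm{\bA^\top\bA_S\bH^{-1}\be_S}\le\tau .
\end{equation}
\end{lemma}
\begin{proof}
Let $\bB_\ell:=\bA_{\ell,S}\bH^{-1/2}$ and $\br_\ell:=\bA_\ell\bx-\bb_\ell$. Then $\sum_\ell\bB_\ell^\top\bB_\ell\preceq\bI$. Poll $\operatorname{tr}(\bA_{\ell,S}\widehat\bH^{-1}\bA_{\ell,S}^\top)$ with $V=6s$, and poll $\nt{\br_\ell}^2$ with $V=\Phi$. The resulting distributions satisfy $p_\ell'\ge\nF{\bB_\ell}^2/(60s)$ and $p_\ell''\ge\nt{\br_\ell}^2/(2\Phi)$. Put $p:=(p'+p'')/2$.

Draw $m$ nodes independently from $p$. A drawn node sends $2\bA_{\ell,S}^\top\br_\ell/p_\ell$, with each entry rounded to within $\frac\tau2\sqrt{\omega/s}$. The entries have magnitude $O(L)$, so this takes $O(s\log N)$ bits. Let $\bq_S$ be the average of the messages.

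Fix $\by$ with $\nt{\by}\le1$. Before rounding, $\ip{\by}{\bH^{-1/2}\bq_S}$ is the average of $m$ independent copies of $U:=2\ip{\bB_\ell\by}{\br_\ell}/p_\ell$. This variable has mean $\ip{\by}{\bH^{-1/2}\nabla f(\bx)_S}$. From $p_\ell\ge p_\ell''/2$ and $p_\ell\ge\sqrt{p_\ell'p_\ell''}$, respectively,
\[
\E U^2\le16\Phi\sum_\ell\nt{\bB_\ell\by}^2\le16\Phi,\qquad|U|\le22\sqrt{s\Phi}.
\]
By Bernstein's inequality, $m=O((\Phi/\tau^2+s)\log(2d/\rho))$ makes the deviation at most $\tau/2$ with probability at least $1-\rho/(2d)$. Rounding adds at most $\tau/2$, since $\nt{\bH^{-1/2}}\le\omega^{-1/2}$. Now take a union bound over the $s$ coordinate vectors and the $d$ columns of $\bH^{-1/2}\bA_S^\top\bA$, all of which have norm at most~$1$.
\end{proof}

\subsubsection{The Case $d\ge\lambda^{-2}$}
Here $k=\lambda^{-2}$, and the protocol is Algorithm~\ref{alg:screen} with
\[
E:=\big\lceil\log_2\big(32/(\varepsilon\lambda^2)\big)\big\rceil,\qquad\rho:=1/(18E),\qquad\alpha:=1/48 .
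\]

\begin{algorithm}[!t]
\caption{Screening protocol. Steps 2--5 form an epoch.}\label{alg:screen}
\begin{algorithmic}[1]
\State Set $\bx_0:=\mathbf 0$, $S:=\emptyset$ and $\Delta:=1$.
\State Evaluate $\bx_0$, and call the result $\Phi$. If $\Delta\le\varepsilon\Phi/4$, output $\bx_0$ and stop. Otherwise let $s:=|S|$.
\State Form an estimate $\bq$ of $\nabla f(\bx_0)$. On $S^c$, use Lemma~\ref{lem:grad} with $\tau=\alpha\lambda/4$. On $S$, if it is nonempty, use Lemmas~\ref{lem:precond} and~\ref{lem:anchor} with $\omega=\lambda^2\Delta/36$ and $\tau=\alpha\min\{\sqrt{\Delta/s},\lambda/4\}$.
\State Let $W_{jj}:=2\Phi/\lambda$ for $j\in S$ and $W_{jj}:=2\Delta/\lambda$ for $j\notin S$. Obtain $\bar\bx$ from Lemma~\ref{lem:descent} with this $\bW$ and $\bq$, and with $\bc=\bA\bx_0$, $V=4k(\Phi^2s+2\nu\Delta^2)$, $\Lambda=\Delta$, $\theta=\rho/64$.
\State Estimate $\nabla f(\bar\bx)$ by Lemma~\ref{lem:grad} with $\tau=\lambda/8$. Add to $S$ every $j$ with $|\widehat g_j|>3\lambda/8$. Set $\bx_0:=\bar\bx$, halve $\Delta$, and return to Step~2.
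\end{algorithmic}
\end{algorithm}

Call the state $(\bx_0,S,\Delta)$ \emph{valid} if
\begin{equation}\label{eq:valid}
F(\bx_0)\le\OPT+\Delta\qquad\text{and}\qquad\lambda\no{\bx^*_{S^c}}\le\Delta .
\end{equation}
The second condition does not follow from the first by taking $S$ to be the support of $\bx_0$. Without curvature, a nearly optimal point need not share any feature with $\bx^*$. We maintain it by comparing the iterates with a truncated copy of $\bx^*$.

\begin{proposition}\label{prop:halve}
Suppose that an epoch starts in a valid state and does not stop in Step~2. With probability at least $1-6\rho$, it ends in a valid state, adds at most $128k$ features, and uses $\tO(L+\nu k+(s^2+sk)/\varepsilon)$ bits.
\end{proposition}
\begin{proof}
Validity gives $F(\bx_0)\le2$ and $\Phi\le3$. It also gives $\no{\bW^{-1}\bx^*}\le\frac12+\frac12$, so $\bx^*\in\mathcal X$. The choice of $V$ is permitted, because
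\[
\sum_\ell\nt{\bA_\ell\bW}^2\le4k\Phi^2\nF{\bA_S}^2+4k\Delta^2\sum_\ell\nt{\bA_\ell}^2\le V .
\]
Step~3 succeeds with probability at least $1-3\rho$. We condition on a successful outcome and put $\be:=\bq-\nabla f(\bx_0)$. In Lemma~\ref{lem:descent} we then have $\bg(\bx)=\nabla f(\bx)+\be$.

\emph{The anchor error.} We claim that, for every $\bv\in\R^d$,
\begin{equation}\label{eq:err}
|\ip{\be}{\bv}|\le\alpha\sqrt\Delta\,\nt{\bA\bv}+\alpha\Delta\no{\bW^{-1}\bv}.
\end{equation}
Let $\bz:=\bA_S\bH^{-1}\be_S$, where terms indexed by an empty $S$ are zero. Writing $\ip{\be_S}{\bv_S}=\ip{\bH^{-1}\be_S}{\bH\bv_S}$, we obtain
\[
\ip{\be}{\bv}=\ip{\bz}{\bA\bv}+\ip{\omega\bH^{-1}\be_S}{\bv_S}+\ip{\be_{S^c}-\bA_{S^c}^\top\bz}{\bv_{S^c}} .
\]
The first bound in~\eqref{eq:anchor} gives $\nt{\bz}\le\alpha\sqrt\Delta$ and
\[
\nm{\omega\bH^{-1}\be_S}\le\alpha\sqrt{\omega\Delta}=\alpha\lambda\Delta/6\le\alpha\Delta\cdot\lambda/(2\Phi).
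\]
The second bound and Lemma~\ref{lem:grad} give $\nm{\be_{S^c}-\bA_{S^c}^\top\bz}\le\alpha\lambda/2=\alpha\Delta\cdot\lambda/(2\Delta)$. This proves~\eqref{eq:err}.

\emph{Comparison with $\bx^*$.} Since $f$ is quadratic,
\[
\Gamma(\bx,\bx^*)=F(\bx)-\OPT+\nt{\bA(\bx-\bx^*)}^2+\ip{\be}{\bx-\bx^*}.
\]
For $\bx\in\mathcal X$, \eqref{eq:err} bounds the last term in absolute value by $\nt{\bA(\bx-\bx^*)}^2+(\alpha^2/4+2\alpha)\Delta$. Therefore
\begin{equation}\label{eq:star}
\Gamma(\bx,\bx^*)\ge F(\bx)-\OPT-\Delta/16 .
\end{equation}

\emph{Comparison with a truncation of $\bx^*$.} Let
\[
Z:=\{j\notin S:|\nabla f(\bar\bx)_j|\le\lambda/2\},
\]
and let $\bu\in\mathcal X$ be $\bx^*$ with its coordinates in $Z$ set to zero. Then
\[
\Gamma(\bx_t,\bu)=\Gamma(\bx_t,\bx^*)+\ip{\bg(\bx_t)_Z}{\bx^*_Z}+\lambda\no{\bx^*_Z}.
\]
The map $\bg$ is affine, so the average of the $\bg(\bx_t)$ is $\bg(\bar\bx)$. Its coordinates in $Z$ have magnitude at most $\lambda/2+\alpha\lambda/4\le3\lambda/4$. Averaging over $t$ and using~\eqref{eq:star}, we get
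\begin{equation}\label{eq:key}
G+\tfrac14\lambda\no{\bx^*_Z}\le Y+\Delta/16 .
\end{equation}

\emph{Bounding $Y$.} Lemma~\ref{lem:basic}(ii), applied to each $\bx_t$ and to $\bx_0$, gives $Q\le2G+2\Delta$. By~\eqref{eq:key}, $Q\le2Y+17\Delta/8$. Lemma~\ref{lem:descent} now yields $\E Y\le\theta(2\E Y+25\Delta/8)$. Since $\theta\le1/10$, it follows that $\E Y\le4\theta\Delta$ and $\E Q\le3\Delta$.

Recall that $Y\ge0$. By Markov's inequality, with probability at least $1-2\rho$, we have $Y\le\Delta/16$ and the probes of Step~4 use at most $9T/\rho$ bits. On this event, \eqref{eq:key} gives
\[
F(\bar\bx)\le\OPT+\Delta/8,\qquad\lambda\no{\bx_Z^*}\le\Delta/2 .
\]

\emph{The new working set.} Since $f(\bar\bx)\le2$, Step~5 succeeds with probability at least $1-\rho$. Every feature that remains outside $S$ then belongs to $Z$, so the new state is valid. Every added feature has $|\nabla f(\bar\bx)_j|>\lambda/4$. As $\nt{\nabla f(\bar\bx)}^2\le8$, there are at most $128k$ such features.

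\emph{Cost.} The epoch did not stop, so $\Phi/\Delta<4/\varepsilon$. The two calls to Lemma~\ref{lem:grad} cost $\tO(L+\nu k)$. Lemmas~\ref{lem:precond} and~\ref{lem:anchor} cost $\tO(L+s^2/\varepsilon+sk)$. Finally, $V/\Delta\le4k(12s/\varepsilon+2\nu)$, so Step~4 costs $\tO(L+sk/\varepsilon+\nu k)$.
\end{proof}

The initial state is valid by Lemma~\ref{lem:basic}(i). Since $\Phi\ge\lambda^2/8$, the algorithm stops after at most $E$ complete epochs. With probability at least $1-6\rho E=2/3$, the conclusion of Proposition~\ref{prop:halve} holds in all of them. Then $s\le128kE$ throughout, and the total cost is $\tO(L+\nu k+k^2/\varepsilon)$. At termination, $\Phi\le2F(\bx_0)$ gives $F(\bx_0)\le\OPT+\varepsilon F(\bx_0)/2$. Hence $\bx_0$ is accurate.

\subsubsection{The Case $d<\lambda^{-2}$}
Here $k=d$, and no screening is needed. Let $S$ contain all the features, put $a:=\varepsilon/2000$ and $\omega:=a\lambda^2$, and obtain $\widehat\bH$ from Lemma~\ref{lem:precond}. Starting at $\bx_0=\mathbf 0$, repeat the following step. Evaluate $\bx_0$ to get $\Phi$. Obtain $\bq$ from Lemma~\ref{lem:anchor} with $\tau^2=a\Phi/d$. Replace $\bx_0$ by the minimizer $\bx_+$ of
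\[
\Psi(\bx):=f(\bx_0)+\ip{\bq}{\bv}+12\,\bv^\top\widehat\bH\bv+\lambda\no{\bx},\qquad\bv:=\bx-\bx_0 .
\]
This minimizer is public, because it does not depend on the constant $f(\bx_0)$.

Suppose that $D:=F(\bx_0)-\OPT\le1$ and that both lemmas succeed. By~\eqref{eq:anchor}, $|\ip{\be}{\bv}|\le\bv^\top\bH\bv+a\Phi/4$. Since $2\bH\preceq12\widehat\bH\preceq60\bH$,
\[
F(\bx)-a\Phi/4\le\Psi(\bx)\le F(\bx)+61\,\bv^\top\bH\bv+a\Phi/4 .
\]
Take $\bv=(\bx^*-\bx_0)/122$. Convexity of $F$ and Lemma~\ref{lem:basic}(ii) give
\[
F(\bx_+)-\OPT\le\Big(1-\frac1{244}\Big)D+\frac{\omega\nt{\bx^*-\bx_0}^2}{244}+\frac{a\Phi}2 .
\]
We have $\nt{\bx^*-\bx_0}\le2F(\bx_0)/\lambda$, $F(\bx_0)\le2$ and $\Phi\le2F(\bx_0)$. The last two terms thus sum to at most $2aF(\bx_0)=2a(D+\OPT)$, and
\[
F(\bx_+)-\OPT\le\Big(1-\frac1{500}\Big)D+\frac{\varepsilon\,\OPT}{1000}.
\]
The gap stays at most~$1$, and after $i$ steps it is at most $e^{-i/500}+\varepsilon\,\OPT/2$. By~\eqref{eq:optrange}, $i=\lceil500\log(16/(\varepsilon\lambda^2))\rceil$ steps give an accurate vector. With $\rho=1/(3i+3)$, all the calls succeed with probability at least $2/3$. The cost is $\tO(L+d^2/\varepsilon)$.\qed

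\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pflower}

\subsubsection{Preliminaries}
We first show that it suffices to treat the instances satisfying
\begin{equation}\label{eq:class}
\nt{\bA}\le1,\qquad\nt{\bb}\le1,\qquad\sum_\ell\nt{\bA_\ell}^2\le\nu .
\end{equation}
Given such an instance, let $t_\ell:=\nt{[\bA_\ell,\bb_\ell]}$, so that $\sum_\ell t_\ell^2\le2\nu$. Introduce one new feature. Node $\ell$ appends a row whose only nonzero entry is $t_\ell/\sqrt\nu$, in the new column, and then halves all its data. The new blocks have norms $t_\ell/2$, and the new column has squared norm $\sum_\ell t_\ell^2/(4\nu)\le1$. The new instance is therefore admissible. Its objective is $\frac14(f(\bx)+4\lambda\no{\bx})$ plus a nonnegative function of the new variable that vanishes at zero.

A protocol for admissible instances thus solves~\eqref{eq:class} with parameters $d-1$ and $4\lambda$. This changes $k$ and $M$ only by constant factors. We rename these parameters $d$ and $\lambda$, after which $\nu\le d+2$. From now on, $C$ is the cost of a protocol for~\eqref{eq:class}, $c_0$ is sufficiently large, and unused columns are zero.

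Two of the reductions use a matrix $\bX\in\{\pm1\}^{L\times D}$ whose row $\ell$ is known to node $\ell$. Its entries are independent, with $\E X_{\ell j}=\mu_j$ and $|\mu_j|\le1/8$.

\begin{lemma}[cf.~\cite{bgmnw}]\label{lem:info}
Let $P_{\bmu}$ be the law of the transcript of a deterministic protocol of cost $C$ on $\bX$. For each $j$, let $\bmu^{(j)}\in[-\frac18,\frac18]^D$ differ from $\bmu$ only in coordinate $j$, and there by at most $\beta$. Then $\sum_j\TV(P_{\bmu},P_{\bmu^{(j)}})^2\le\beta^2C$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the transcript, take expectations under $\bmu$, and put $m_{\ell j}:=\E[X_{\ell j}\mid\Pi]-\mu_j$. Changing the mean of one entry by $\beta_j$ has likelihood ratio $1+\beta_j(X_{\ell j}-\mu_j)/(1-\mu_j^2)$. The inputs that produce a given transcript form a product set, so the rows of $\bX$ are independent given $\Pi$. Hence
\[
\frac{P_{\bmu^{(j)}}(\Pi)}{P_{\bmu}(\Pi)}=\prod_\ell(1+y_{\ell j}),\qquad y_{\ell j}:=\frac{\beta_jm_{\ell j}}{1-\mu_j^2}.
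\]
We have $\E y_{\ell j}=0$ and $|y_{\ell j}|\le2/7$, and on this range $-\log(1+y)\le-y+y^2$. It follows that
\[
\mathrm{KL}(P_{\bmu}\,\|\,P_{\bmu^{(j)}})\le(64/63)^2\beta^2\sum_\ell\E m_{\ell j}^2 .
\]
Pinsker's inequality gives $\E m_{\ell j}^2\le2I(X_{\ell j};\Pi)$. Independence of the entries gives $\sum_{\ell,j}I(X_{\ell j};\Pi)\le H(\Pi)\le C\log2$. The divergences therefore sum to at most $2\beta^2C$, and a second use of Pinsker's inequality finishes the proof.
\end{proof}

Standardize the columns of $\bX$ and append a column of ones. Lemma~\ref{lem:cov} then shows the following. If $L\ge c(\tau)(D+1+\log(1/\delta))$, then with probability at least $1-\delta$, for all $\by\in\R^D$ and $t\in\R$,
\begin{equation}\label{eq:iso}
\frac1L\nt{\bX\by-t\mathbf 1}^2\in[1-\tau,1+\tau]\cdot\Big(\sum_j(1-\mu_j^2)y_j^2+(\ip{\bmu}{\by}-t)^2\Big).
\end{equation}

In the next two propositions, $\bmu$ is random. We define a \emph{good} event of probability at least $14/15$ on which~\eqref{eq:class} holds. By averaging, the random string can be fixed so that, with probability at least $2/3-1/15=0.6$, the input is good and the output is accurate. The protocol is run, with cost at most $C$, on the other inputs as well.

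\subsubsection{The Cost of Fitting}
Let $M':=\min\{\nu/(\varepsilon\lambda)^2,\ k^2/\varepsilon\}\le M$.

\begin{proposition}\label{prop:fit}
$C=\Omega(M')$.
\end{proposition}
\begin{proof}
\emph{The instance.} Set
\[
q:=\Big\lfloor\min\Big\{\frac k4,\frac{\nu}{320\,\varepsilon\lambda^2k}\Big\}\Big\rfloor\ge1,\qquad R:=\Big\lfloor\frac k{4q}\Big\rfloor,\qquad K:=Rq\in\Big[\frac k8,\frac k4\Big].
\]
Then $kq/\varepsilon=\Theta(M')$. By~\eqref{eq:Lcond}, $L$ exceeds $q/\varepsilon+\log k$ by as large a constant factor as we need. Let $\kappa:=\sqrt{20\varepsilon}$ and $\beta:=2\kappa/\sqrt q\le1/8$. Draw $\bsig\in\{\pm1\}^K$ uniformly, and draw $\bX$ with $D=K$ and $\bmu=\beta\bsig$. Split the $K$ coordinates into $R$ groups of size $q$. The subscript $g$ denotes restriction to a group.

The LASSO has the $2K\le d$ variables $\bx^+,\bx^-\in\R^K$. Write
\[
\by:=4\lambda\sqrt K(\bx^+-\bx^-),\qquad\bz:=4\lambda\sqrt K(\bx^++\bx^-).
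\]
For each group $g$, node $\ell$ holds a row with residual
\begin{equation}\label{eq:rows}
\frac1{\sqrt L}\Big(\kappa\ip{\bX_{\ell,g}}{\by_g}-\frac1{2\sqrt R}\Big).
\end{equation}
Node~1 also holds $K$ rows with residuals $(z_j-3/\sqrt K)/4$.

We have $\nt{\bb}^2=\frac14+\frac9{16}\le1$. The additional rows of node~1 form a submatrix of $\bA$ with squared norm $2\lambda^2K\le\frac12$. The rows~\eqref{eq:rows} of one node have disjoint supports, so they form a submatrix with squared norm $32\lambda^2K\kappa^2q/L\le\nu/(2L)$. Thus $\sum_\ell\nt{\bA_\ell}^2\le\nu$.

\emph{The good event.} Let $\tau:=1/200$ and $\bu:=\bsig/\sqrt K$. Let $\widehat\bu$ be the average row of $\bX$ divided by $\beta\sqrt K$. Call the input good if $\nt{\widehat\bu-\bu}\le\tau$ and $\nt{\bX_g^\top\bX_g/L-\bI}\le\tau$ for every $g$.

Since $\E\nt{\widehat\bu-\bu}^2\le1/(L\beta^2)=q/(80\varepsilon L)$, the first condition fails with probability at most $1/30$. So does the second. To see this, apply~\eqref{eq:iso} to each group with tolerance $\tau/4$ and $\delta=1/(30R)$, and use $\nt{\bmu_g}^2=80\varepsilon\le\tau/4$. On a good input, $\nt{\bA}^2\le\frac12+160\varepsilon(1+\tau)\le1$, so~\eqref{eq:class} holds.

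\emph{Decoding.} The penalty equals $\sum_j\max\{|y_j|,|z_j|\}/(4\sqrt K)$. Therefore
\begin{gather*}
F=\frac14+\kappa^2\psi(\by)+\sum_j\Big(\frac{(z_j-3/\sqrt K)^2}{16}+\frac{\max\{|y_j|,|z_j|\}}{4\sqrt K}\Big),\\
\psi(\by):=\frac1L\sum_g\nt{\bX_g\by_g}^2-2\ip{\widehat\bu}{\by}.
\end{gather*}
The $j$th summand attains its minimum whenever $z_j=1/\sqrt K$ and $|y_j|\le1/\sqrt K$. This is the flat face, and it contains $\by=\bu$. An accurate output has $F\le\OPT+\varepsilon$, and hence $\psi(\by)\le\psi(\bu)+1/20$. On a good input,
\[
\big|\psi(\by)-\nt{\by-\bu}^2+1\big|\le\tau\big(\nt{\by}^2+2\nt{\by}\big)\qquad\text{for all }\by .
\]
With $t:=\nt{\by-\bu}$, we obtain $t^2\le3\tau+\frac1{20}+\tau(5+3t^2)$, so $t^2\le1/10$. Every coordinate with $\sigma_jy_j\le0$ contributes at least $1/K$ to $t^2$. The signs of $\by$ thus recover at least $0.9K$ coordinates of $\bsig$. Overall, the expected fraction recovered is at least $0.6\cdot0.9=0.54$.

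\emph{Conclusion.} Let $\bmu^{(j)}$ be $\bmu$ with coordinate $j$ negated. A guess of $\sigma_j$ from the transcript is correct with probability at most $\frac12+\frac12\E\,\TV(P_{\bmu},P_{\bmu^{(j)}})$. Apply Lemma~\ref{lem:info} with $2\beta$ in place of $\beta$. By the Cauchy--Schwarz inequality, the average of these probabilities is at most $\frac12+\beta\sqrt{C/K}$. Hence $C=\Omega(K/\beta^2)=\Omega(kq/\varepsilon)$.
\end{proof}

\emph{Remark.} Keep only the rows~\eqref{eq:rows}, with $q=K=d$ and with $\by$ as the variable. The same proof then gives $\Omega(d^2/\varepsilon)$ bits for ordinary least squares, when $L$ is at least a large multiple of $d/\varepsilon$. This matches the dependence on $d$ and $\varepsilon$ in the upper bound of~\cite{vww}. The corresponding terms in the lower bound recorded in~\cite[Rem.~1.9]{ghadiri} are $d/\sqrt\varepsilon+d^2$.

\subsubsection{The Cost of Finding the Features}

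\begin{proposition}\label{prop:find}
If $\nu\ge2000k$, then $C=\Omega(\nu k)$.
\end{proposition}
\begin{proof}
Since $d\ge\nu-2>k$, we have $k=\lambda^{-2}$. Let $D:=\lfloor\nu/2\rfloor\le d$, $K:=\lfloor k/100\rfloor\ge64$ and $\beta:=K^{-1/2}$. Draw a uniform $K$-element set $\mathcal P\subset\{1,\dots,D\}$, and draw $\bX$ with $\bmu=\beta\mathbf 1_{\mathcal P}$. Put $\bA:=\bX/(2\sqrt L)$ and $\bb:=\mathbf 1/\sqrt L$, with one row at each node.

Call the input good if~\eqref{eq:iso} holds with $\tau=1/50$. Since $M\ge\nu k$, condition~\eqref{eq:Lcond} makes this event have probability at least $14/15$. We have $\sum_\ell\nt{\bA_\ell}^2=D/4$, and on a good input $\nt{\bA}^2\le(1+\tau)/2$. Thus~\eqref{eq:class} holds.

Write $\by:=\bx/2$. On a good input, $F(\bx)$ is within a factor $1\pm\tau$ of
\[
F_{\bmu}(\by):=\sum_j(1-\mu_j^2)y_j^2+(\ip{\bmu}{\by}-1)^2+2\lambda\no{\by}.
\]
Now $F_{\bmu}(\bmu/2)\le\frac12+\lambda\sqrt K\le0.6$. For $\varepsilon\le1/50$, an accurate output therefore has $F_{\bmu}(\by)\le0.6\cdot1.02^2/0.98<0.64$. This implies
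\[
\ip{\bmu}{\by}\ge0.2,\qquad\nt{\by}\le1,\qquad\no{\by}\le5\sqrt K .
\]
The set $\widehat{\mathcal P}:=\{j:y_j\ge\beta/10\}$ then has at most $50K$ elements. Moreover, $0.2\le0.1+\beta|\mathcal P\cap\widehat{\mathcal P}|^{1/2}$, so $|\mathcal P\cap\widehat{\mathcal P}|\ge K/100$. Redefine $\widehat{\mathcal P}$ to be empty whenever it has more than $50K$ elements. A uniform element $j$ of $\mathcal P$ lies in $\widehat{\mathcal P}$ with probability at least $0.006$.

We can generate $(\mathcal P,j)$ by drawing $\mathcal P':=\mathcal P\setminus\{j\}$ first, and then drawing $j$ uniformly outside $\mathcal P'$. If $\bX$ had mean vector $\beta\mathbf 1_{\mathcal P'}$, the transcript would be independent of $j$ given $\mathcal P'$. Lemma~\ref{lem:info} at this mean vector, with the Cauchy--Schwarz inequality, therefore gives
\[
0.006\le\frac{50K}{D-K}+\sqrt{\frac{\beta^2C}{D-K}} .
\]
The first term is at most $0.001$ because $\nu\ge2000k$. Hence $C=\Omega(DK)=\Omega(\nu k)$.
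\end{proof}

\subsubsection{Completion of the Proof}
We have $M\le\nu k+M'$, and $\nu k=O(M')$ if $\nu<2000k$. Propositions~\ref{prop:fit} and~\ref{prop:find} thus give $C=\Omega(M)$.

It remains to prove $C=\Omega(L)$. Give a uniformly random node the row with residual $x_1-\sigma$, for a uniform sign $\sigma$, and give zeros to the other nodes. Since $\OPT\le\lambda$, an accurate output has $\sigma x_1>0$. Fix the random string. At most $C$ nodes speak on the all-zero input. If the chosen node is not among them, the transcript is the same as on that input. Hence $2/3\le C/L+1/2$.\qed

\section{Conclusion}\label{sec:conc}

We determined the communication cost of the distributed LASSO in large networks, up to logarithmic factors, jointly in the dimension, the number of nodes, the heterogeneity, the accuracy and the regularization parameter. The measure $\nu$ was introduced in~\cite{sck} to analyze one sketch, and our lower bound shows that it limits every protocol. Its effect depends on its size. Low heterogeneity multiplies the cost of accuracy, while high heterogeneity only adds the cost of locating the features. The dependence on $\varepsilon$ in small networks, and the number of rounds needed to attain the optimal number of bits, are not settled here.

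\appendices

\section{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

\emph{Step 1: a deterministic inequality.} Let $\chi,\varphi_1,\dots,\varphi_T$ be real functions on a finite set $\mathcal V$. For $\eta>0$, let $\pi_t$ be the distribution proportional to $\exp(-\eta(t\chi+\sum_{i<t}\varphi_i))$. Put $Z_t:=\sum_{\bu\in\mathcal V}\exp(-\eta\sum_{i\le t}(\varphi_i+\chi)(\bu))$. By Hoeffding's lemma and Jensen's inequality,
\[
\frac{Z_t}{Z_{t-1}}=\frac{\E_{\pi_t}e^{-\eta\varphi_t}}{\E_{\pi_t}e^{\eta\chi}}\le\exp\Big(-\eta\,\E_{\pi_t}(\varphi_t+\chi)+\frac{\eta^2}2\max_{\mathcal V}\varphi_t^2\Big).
\]
Multiplying over $t$ shows that, for every $\bu\in\mathcal V$,
\begin{equation}\label{eq:regret}
\sum_t\big(\E_{\pi_t}(\varphi_t+\chi)-(\varphi_t+\chi)(\bu)\big)\le\frac{\log|\mathcal V|}\eta+\frac\eta2\sum_t\max_{\mathcal V}\varphi_t^2 .
\end{equation}

\emph{Step 2: the protocol.} Let $\mathcal V$ consist of $\mathbf 0$ and the columns of $\pm\bW$. Put $\chi(\bu):=\ip{\bq}{\bu}+\lambda\no{\bu}$ and $\eta:=\theta/(20V)$. Poll $\nt{\bA_\ell\bW}^2$. At time $t$, let $\bx_t$ be the mean of $\pi_t$. Probe the vectors $2\bW\bA_\ell^\top(\bA_\ell\bx_t-\bc_\ell)$ with $\gamma^2=4V\Lambda$. Write $\bv_t$ for their sum and $\widehat\bv_t$ for the result, and set $\varphi_t(\bu):=\ip{\widehat\bv_t}{\bW^{-1}\bu}$.

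The probe has $\sigma^2\le8V\nt{\bA\bx_t-\bc}^2$. Thus~\eqref{eq:probe} gives the claimed length, and also
\begin{equation}\label{eq:second}
\frac1T\sum_t\E\nm{\widehat\bv_t}^2\le8V(\E Q+\Lambda/2).
\end{equation}

\emph{Step 3: the bound on $Y$.} The intersection of $\mathcal X$ with a closed orthant is a simplex with vertices in $\mathcal V$, and $\Gamma(\bx_t,\cdot)$ is affine on it. The maximum defining $Y$ is therefore attained on $\mathcal V$.

Apply~\eqref{eq:regret}, and use $\E_{\pi_t}(\varphi_t+\chi)\ge(\varphi_t+\chi)(\bx_t)$. Apply it a second time with $\chi=0$ and the functions $\varphi_t'(\bu):=\ip{\bv_t-\widehat\bv_t}{\bW^{-1}\bu}$. Let $\bx_t'$ be the means of the distributions in this second application. Adding the two inequalities gives
\[
TY\le\frac{2\log(2d+1)}\eta+\frac\eta2\sum_t\big(\nm{\widehat\bv_t}^2+\nm{\bv_t-\widehat\bv_t}^2\big)+\sum_t\varphi_t'(\bx_t-\bx_t').
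\]
The last sum has mean zero, because $\bx_t$ and $\bx_t'$ are determined before probe $t$. By Jensen's inequality, $\E\nm{\bv_t-\widehat\bv_t}^2\le4\E\nm{\widehat\bv_t}^2$. With~\eqref{eq:second}, we conclude that
\[
\E Y\le\frac{40V\log(2d+1)}{\theta T}+\theta(\E Q+\Lambda/2)\le\theta(\Lambda+\E Q).
\]

\section{Proof of Lemma~\ref{lem:precond}}\label{app:precond}

\emph{Step 1: rounding.} Node $\ell$ rounds the entries of $(\bA_{\ell,S}^\top\bA_{\ell,S})^{1/2}$ to multiples of $\sqrt\omega/(s\sqrt L)$. Let $\bC\in\R^{Ls\times s}$ be the stack of the rounded matrices. Each of its rows can be sent with $O(s\log N)$ bits. The rounding error has norm at most $\sqrt\omega\le1$, so $\nt{\bC}\le2$. Put $\bK_i:=\bC^\top\bC+2^i\omega\bI$. The inequality $(a+b)^2\le2a^2+2b^2$ gives $\bH/3\preceq\bK_0\preceq3\bH$.

\emph{Step 2: reducing the ridge.} We construct public matrices $\widehat\bK_i$ with $\frac12\bK_i\preceq\widehat\bK_i\preceq\frac32\bK_i$ by downward induction. At the least $i$ with $2^i\omega\ge4$, which is $O(\log N)$, take $\widehat\bK_i:=2^i\omega\bI$.

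Given $\widehat\bK_{i+1}$, we have $\frac12\bK_i\preceq\widehat\bK_{i+1}\preceq3\bK_i$. Give each row $\bc$ of $\bC$ the score $t(\bc):=\bc^\top\widehat\bK_{i+1}^{-1}\bc$. The scores sum to at most $2s$. Poll the totals $t_\ell$ of the nodes with $V=2s$.

To draw a row, first draw a node. That node applies the rounding rule of a poll to its own $s$ scores, with bound $t_\ell$ (or bound $1$ if $t_\ell=0$). It draws a row from the resulting distribution. It sends the row together with its conditional probability, which is a ratio of integers at most $2s$. Row $\bc$ is thereby drawn with a known probability
\[
\pi(\bc)\ge\frac{t(\bc)}{8s}\ge\frac{\bc^\top\bK_i^{-1}\bc}{24s}.
\]
Let $\widehat\bK_i$ be the average of $2^i\omega\bI+\bc\bc^\top/\pi(\bc)$ over $m$ independent draws. After conjugation by $\bK_i^{-1/2}$, these matrices have mean $\bI$ and norm at most $24s+1$. By Lemma~\ref{lem:chernoff}, $m=O(s\log N)$ makes all the $O(\log N)$ induction steps succeed with probability at least $1-\rho$. The total cost is $\tO(L+s^2)$, and $\widehat\bH:=\widehat\bK_0$ satisfies $\bH/6\preceq\widehat\bH\preceq\frac92\bH$.

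\end{document}
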